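# Sample Size Thresholds for Total Variation Scalar-on-Image Regression with Spatially Correlated Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many subjects total variation (TV) regression needs to recover an $N\times N$ coefficient image when the Haar coefficients of the Gaussian predictor have variances of order $l^{-2q}$. Existing theory suggests that the answer depends on the number $s$ of jumps and increases with $q$. We show that correlation can help, hurt or have no effect, according to the geometry of the edges. For a class of images built from rectangles, we find the exact order of the threshold for every $q>0$. For the checkerboard it is $N^{1/2-2q}$, $\log N\log\log N$, $\log N$, $\log\log N$ and finally $1$, as $q$ passes through $1/4$ and $1/2$. For $q>1/2$, the threshold is proportional to the number of binary digits in the edge coordinates. We also prove upper and lower bounds valid for every image. They give the exact order $N$ for an oval, $N+N^{4q/(2q+1)}$ for a triangle, and $(sN^{4q})^{1/(2q+1)}$ for the worst image with $s$ jumps.

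**Keywords:** Exact recovery; Gaussian width; Haar wavelet; Scalar-on-image regression; Total variation

## 1 Introduction

This paper determines how spatial correlation in an imaging predictor changes the sample size that TV regression requires. We observe $n$ independent copies of $(X,Y)$ satisfying
$$Y=\langle X,\beta_0\rangle+\varepsilon, \tag{1}$$
where $X$ and $\beta_0$ are $N\times N$ images and $\beta_0$ is piecewise constant.

Our question comes from Wang and Zhu (2017). They model the predictor as $X=\sum_l\rho_l^{1/2}\xi_l\phi_l$, with Haar functions $\phi_l$ and variances decaying like $l^{-2q}$. Their recovery guarantee asks for $n\gtrsim s^{2q+1}\log(N^2/s^{2q+1})$, where $s$ counts the jumps of $\beta_0$, and they conclude that a larger $q$ calls for more subjects. They test the method on a triangle, an oval, a T-shape and a $2\times2$ checkerboard. All four images have $s\asymp N$, so a bound in terms of $s$ cannot distinguish them. Does correlation really make these images harder to recover?

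The closest earlier results concern uncorrelated designs. Needell and Ward (2013) and Cai and Xu (2015) show that $s$ measurements suffice, up to logarithms. Genzel et al. (2020) show that the arrangement of the jumps matters in one dimension. For rectangular partitions, the tangent cone estimates of Chatterjee and Goswami (2021) correspond to $\sqrt N$ measurements, up to logarithms, and Zhang (2026) obtains the corresponding rate for penalized denoising. Holler and Wirth (2022) recover block images with consistent jump signs from finitely many prescribed Fourier coefficients. Their measurements contain no fine scales, whereas a random predictor fluctuates at every scale. Dalalyan et al. (2017) and Li et al. (2018) give error bounds for the Lasso and for graph TV under correlated designs. To our knowledge, no matching upper and lower bounds on the sample size have been published for the present design with $q>0$.

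We make two contributions. The first is the exact order of the threshold for block images at every $q>0$, including two critical exponents. The threshold falls below the white-design order $\sqrt N$ and can be independent of the resolution. The second is a pair of bounds valid for every coefficient image. They match for convex shapes and for the worst gradient-sparse image. Together, these results settle all four test images.

Section 2 defines the threshold and gives the general bounds. Section 3 treats block images, and Section 4 compares the four test images. Section 5 lists open questions. All proofs are in the Appendix.

## 2 General coefficient images

### 2.1 Images and predictors

Let $\Omega=[0,1]^2$ and $N=2^J\ge4$. A dyadic interval or square has *level* $j$ if its side is $2^{-j}$. Let $V_j$ be the space of functions constant on the level-$j$ squares, and let $P_j$ be the orthogonal projection onto it. Images are elements of $V_J$, with the $L^2(\Omega)$ inner product and norm $\|\cdot\|$. List the Haar basis $\{\phi_l\}$ of $V_J$ from coarse to fine. We assume the following.

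**A1** The predictor $X$ is a centered Gaussian element of $V_J$. For some $q>0$ and positive constants $c_1,c_2$, the prediction norm $\|h\|_X^2=\mathbb E\langle X,h\rangle^2$ satisfies
$$c_1\sum_l l^{-2q}\langle h,\phi_l\rangle^2\le\|h\|_X^2\le c_2\sum_l l^{-2q}\langle h,\phi_l\rangle^2 .$$

**A2** The image $\beta_0$ is not constant, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$.

For a side $e$ shared by two pixels, let $\nabla_e\beta$ be the difference of $\beta$ across $e$. The anisotropic total variation is $\|\beta\|_{TV}=N^{-1}\sum_e|\nabla_e\beta|$. Let $S=\{e:\nabla_e\beta_0\neq0\}$ be the jump set.

Constants in $\lesssim$ and $\asymp$ may depend on $q,c_1,c_2$, and later on the fixed integer $k$ or the fixed set $K$. They never depend on $N$.

### 2.2 Estimation

Write $\mathbb X\beta=(\langle X_i,\beta\rangle)_{i\le n}$ and $\mathbf Y=(Y_i)_{i\le n}$. The noiseless and penalized TV programs are
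$$\min\|\beta\|_{TV}\quad\text{subject to}\quad\mathbb X\beta=\mathbf Y, \tag{2}$$
$$\min\ \|\mathbf Y-\mathbb X\beta\|_2^2+\lambda\|\beta\|_{TV}. \tag{3}$$
The directional derivative of the total variation at $\beta_0$ is the sublinear functional
$$\Gamma(h)=N^{-1}\sum_{e\in S}\operatorname{sgn}(\nabla_e\beta_0)\nabla_eh+N^{-1}\sum_{e\notin S}|\nabla_eh| ,$$
and the descent cone is $\mathcal C=\{h:\Gamma(h)\le0\}$. Define
$$D=\Big(\mathbb E\sup_{h\in\mathcal C,\ \|h\|_X\le1}\langle X,h\rangle\Big)^2,\qquad R=\max_{\|h\|_X\le1}\{-\Gamma(h)\}.$$
Thus $D$ is a squared Gaussian width, and $R>0$ is the steepest rate at which the total variation can decrease.

The next statement identifies $D$ as the critical sample size. It is a standard consequence of conic geometry (Gordon 1988; Chandrasekaran et al. 2012; Oymak et al. 2013; Amelunxen et al. 2014).

**Proposition 2.1.** *Assume A1–A2 and let $t\ge1$. There are absolute constants $c,C$ such that the following hold.*

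*(i) Let $\sigma=0$ and $p_t=4\exp\{-ct^2/(D+t)\}$. The probability that $\beta_0$ is the unique solution of (2) is at least $1-p_t$ if $n\ge D+1+t$, and at most $p_t$ if $n\le D-t$.*

*(ii) Let $\sigma>0$, $n\ge C(D+t)$ and $\lambda\ge C\sigma\sqrt{n(D+t)}/R$. With probability at least $1-Ce^{-t}$, every solution of (3) satisfies $\|\hat\beta-\beta_0\|_X\le C\lambda R/n$.*

The smallest permitted $\lambda$ therefore gives excess risk $O\{\sigma^2(D+t)/n\}$. Our task is to evaluate $D$.

### 2.3 The sample size bound

Let $T$ be the number of closed dyadic squares of levels $0,\dots,J$ that meet $S$.

**Theorem 2.1.** *Under A1–A2,*
$$R^{2/(2q+1)}\lesssim D\lesssim T+R^{2/(2q+1)}.$$

**Corollary 2.1.** *For $4\le s\le N^2$, the largest value of $D$ among images with $|S|\le s$ has order $(sN^{4q})^{1/(2q+1)}$.*

**Remark 2.1.** The proof shows that a single bright pixel needs order $N^{4q/(2q+1)}$ subjects. The sample size of Wang and Zhu (2017), which is logarithmic in this case, therefore does not carry over to A1. Their Assumption A3 requires the variances to decay along the coefficient ordering of every image. Applied to a single Haar function, it bounds every variance from below, so it cannot hold with constants independent of $N$. This is why A1 fixes the ordering.

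## 3 Block images

Theorem 2.1 gives only $D\lesssim N$ for images built from a few rectangles, and the true order is much smaller. Fix an integer $k$ and assume the following.

**B1** The set $S$ lies on lines $x=a$, $a\in\mathcal A$, and $y=b$, $b\in\mathcal B$, each of which carries a jump. Distinct points of $\mathcal A\cup\{0,1\}$ are at least $32\cdot2^{-k}$ apart, and likewise for $\mathcal B\cup\{0,1\}$.

**B2** On each of these lines, the jumps along any one level-$k$ interval do not take both signs.

**B3** The image has a corner. That is, among the four cells meeting at some point of $\mathcal A\times\mathcal B$, one has a value strictly above, or strictly below, those of both its neighbors.

Assumption B2 is a local version of the sign condition of Holler and Wirth (2022). Rectangles, T-shapes and the centered checkerboard satisfy B1–B3.

Let $L$ be the least integer with $\beta_0\in V_L$. It is the number of binary digits needed to write the edge coordinates, and $1\le L\le\log_2N$.

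**Theorem 3.1.** *Assume A1–A2 and B1–B3, and let $N$ be large in terms of $k$ and $q$. Then $R\asymp1$ and*
$$D\asymp\begin{cases}N^{1/2-2q},&0<q<1/4,\\ \log N\,\log\log N,&q=1/4,\\ \log N,&1/4<q<1/2,\\ L+\log\log N,&q=1/2,\\ L,&q>1/2.\end{cases}$$

**Remark 3.1.** The range $q>1/2$ is the one assumed in the theory of Wang and Zhu (2017). There, a number of subjects independent of $N$ recovers the checkerboard exactly with probability $0.99$. With noise and $\lambda\asymp\sigma\sqrt n$, program (3) attains the parametric excess risk $\sigma^2/n$ with the same probability. Their bound on the excess risk is of order $\sigma^2$.

**Remark 3.2.** The critical exponents have a simple interpretation. The average of $X$ along a row of pixels has bounded variance exactly when $q>1/4$. Its value at one pixel has bounded variance exactly when $q>1/2$. The first transition concerns edges and the second concerns corners.

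## 4 The four test images

Let $K\subset(0,1)^2$ be a fixed compact convex set with nonempty interior, other than an axis-parallel rectangle. Let $\beta_0$ be the indicator of the pixels whose centers lie in $K$. Let $m_N$ be the least number of these pixels in a nonempty row or column.

**Theorem 4.1.** *Under A1 and for large $N$,*
$$D\asymp N+(N/m_N)^{4q/(2q+1)}.$$

Every triangle has a vertex that is its unique extreme point in some axis direction, so $m_N\asymp1$. For the oval we take an axis-parallel ellipse with dyadic rational center and semi-axes. The centers of its extreme rows and columns lie at depth $1/(2N)$, so $m_N\asymp\sqrt N$. Table 1 follows.

**Table 1.** Order of the critical sample size. Each image has $s\asymp N$.

| | $0<q<\frac14$ | $q=\frac14$ | $\frac14<q<\frac12$ | $q=\frac12$ | $q>\frac12$ |
|---|---|---|---|---|---|
| Checkerboard | $N^{1/2-2q}$ | $\log N\log\log N$ | $\log N$ | $\log\log N$ | $1$ |
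| T-shape | $N^{1/2-2q}$ | $\log N\log\log N$ | $\log N$ | $L+\log\log N$ | $L$ |
| Oval | $N$ | $N$ | $N$ | $N$ | $N$ |
| Triangle | $N$ | $N$ | $N$ | $N$ | $N^{4q/(2q+1)}$ |

The simulations of Wang and Zhu (2017) use the variances $l^{-1/2}$ and $l^{-1}$ for their correlated designs. With the coarse-to-fine ordering, these are exactly the two critical cases.

Assumption B2 cannot be dropped. Moving the center of the checkerboard by one pixel violates it and changes the order of $D$.

**Proposition 4.1.** *Assume A1, and let $\beta_0(x,y)=\operatorname{sgn}(x-a)\operatorname{sgn}(y-a)$ with $a=1/2+1/N$. Then $D\gtrsim N^{(4q-1)/(2q+1)}$ for $q>1/4$. This is the exact order for $q\ge1$.*

At $q=1$, this shift raises the threshold from a constant to order $N$.

## 5 Conclusion

Under correlated predictors, images with the same order of gradient sparsity can have thresholds ranging from a constant to nearly $N^2$. Stronger correlation helps for block images, leaves the order unchanged for the oval, and eventually hurts for the triangle.

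These are thresholds for the anisotropic TV program, and they are not lower bounds for all estimators. The role of $L$ reflects the dyadic structure of the design. We leave open the corresponding results for stationary predictors, for isotropic TV and for generalized linear responses. The exact order in Proposition 4.1 for $1/4<q<1$ also remains open.

## 6 Appendix

Put $\alpha=2q$, and fix $h_0$ with $\|h_0\|_X=1$ and $\Gamma(h_0)=-R$.

### 6.1 Proof of Proposition 2.1

Exact recovery means that $\ker\mathbb X\cap\mathcal C=\{0\}$. After whitening, the kernel is a uniformly random subspace. By the Gaussian Poincaré inequality, the whitened cone has statistical dimension $\delta\in[D,D+1]$. Theorem 7.1 of Amelunxen et al. (2014) says that a random subspace meets the cone trivially if its codimension is at least $\delta+t$, and nontrivially if its codimension is at most $\delta-t$. In each case the exceptional probability is at most $4\exp\{-ct^2/(\delta+t)\}$. This proves (i).

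For (ii), let $\zeta=C_1\sigma\sqrt{n(D+t)}$. Gordon's inequality states that $\|\mathbb Xg\|_2\ge(\sqrt{n-1}-\sqrt D-\sqrt{2t})\|g\|_X$ on $\mathcal C$ with probability at least $1-e^{-t}$. Combine it with Gaussian concentration, conditionally on the error vector $\boldsymbol\varepsilon$. With probability at least $1-Ce^{-t}$, for all $g\in\mathcal C$,
$$\|\mathbb Xg\|_2\ge\tfrac12\sqrt n\|g\|_X,\quad \boldsymbol\varepsilon^T\mathbb Xg\le\zeta\|g\|_X,\quad\|\mathbb Xh_0\|_2\le2\sqrt n,\quad|\boldsymbol\varepsilon^T\mathbb Xh_0|\le\zeta .$$
We may assume $\lambda R\ge18\zeta$. The error $h=\hat\beta-\beta_0$ satisfies $\|\mathbb Xh\|_2^2+\lambda\Gamma(h)\le2\boldsymbol\varepsilon^T\mathbb Xh$.

If $\Gamma(h)\le0$, this gives $n\|h\|_X/4\le\lambda R+2\zeta$. Otherwise, put $\tau=\Gamma(h)/R$ and $g=h+\tau h_0\in\mathcal C$. Then
$$\|\mathbb Xh\|_2^2+16\zeta\tau\le2\zeta\|g\|_X.$$
Hence $\tau\le\|g\|_X/8$ and $\|\mathbb Xh\|_2\ge\sqrt n\|g\|_X/4$. It follows that $\|g\|_X\le32\zeta/n$ and $\|h\|_X\le36\zeta/n$. ∎

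### 6.2 Proofs of Theorem 2.1 and Corollary 2.1

By the Sudakov–Fernique inequality, passing to an equivalent covariance changes $D$ by a bounded factor. The same is clear for $R$. From now on we therefore take
$$X=\sum_\psi2^{-\alpha j(\psi)}\xi_\psi\psi,\qquad H_\psi=2^{-\alpha j(\psi)}\langle h,\psi\rangle,\qquad\|h\|_X^2=\sum_\psi H_\psi^2 .$$
Here $\psi$ runs over the Haar basis, $j(\psi)<J$ is the level of its support, and the $\xi_\psi$ are independent standard normals. Since $\alpha>0$,
$$\|h\|_X^2\asymp\sum_{j=0}^J\pi_j^2,\quad\text{where }\pi_j=2^{-\alpha j}\|P_jh\|,\qquad N^{-\alpha}\|h\|\le\|h\|_X\le\|h\|. \tag{4}$$

Let $\mu_x=|\partial_xh|$ and $\mu_y=|\partial_yh|$, regarded as measures on the pixel sides. If $\psi$ has level-$j$ support $Q=I\times I'$ and oscillates in $x$, integration by parts gives
$$\langle h,\psi\rangle=2^j\!\int\kappa_\psi\,d(\partial_xh),\quad|\kappa_\psi|=\operatorname{dist}(x,I^c)1_{I'}(y),\quad|\langle h,\psi\rangle|\le\mu_x(Q^\circ). \tag{5}$$
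The same holds with $x$ and $y$ exchanged. The Cauchy–Schwarz inequality gives $-\Gamma(h)\lesssim|S|^{1/2}\|h\|$, so
$$R\lesssim|S|^{1/2}N^\alpha\lesssim N^{1+\alpha}. \tag{6}$$
We can thus choose $0\le j_1<J$ with $2^{(1+\alpha)j_1}\asymp\max(1,R)$.

*Lower bound.* Constant images belong to $\mathcal C$, so $D\gtrsim1$. If $R\ge1$, apply Lemma 6.1 below to the $3\cdot4^{j_1}$ functions $2^{\alpha j_1}\psi$, where $\psi$ is a wavelet of level $j_1$. Each has total variation $O(2^{\alpha j_1})$. Hence $D\gtrsim4^{j_1}\asymp R^{2/(1+\alpha)}$.

*Upper bound.* Let $\ell_Q$ be the side of a square $Q$, and let $\delta_Q$ be its sup-norm distance to $S$. Fix a large constant $\Lambda$. Starting from the level-$j_1$ squares, split $Q$ whenever $\delta_Q<\Lambda\ell_Q$ and $Q$ is not a pixel. The resulting partition has $M$ squares, where
$$4^{j_1}\le M\le4^{j_1}+C\Lambda^2T .$$
For $Q$ in the partition, let $t_Q$ be $\delta_Q/\Lambda$ clipped to $[1/N,2^{-j_1}]$. Put $\omega_Q=(2^{j_1}t_Q)^\alpha\le1$. The stopping rule gives $\ell_Q\le t_Q\le3\ell_Q$. Adjacent squares satisfy $|t_Q-t_{Q'}|\le\max(t_Q,t_{Q'})/\Lambda$, and hence $|\omega_Q/\omega_{Q'}-1|\le C/\Lambda$.

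Take $h\in\mathcal C$ with $\|h\|_X\le1$. Let $h_Q$ be its mean on $Q$, and let $v_Q=(\mu_x+\mu_y)(Q^\circ)$. Define
$$\tilde h=h-\sum_Q\omega_Q(h-h_Q)1_Q .$$
This multiplies each Haar coefficient by a number in $[0,1]$, so $\Gamma(\tilde h)\ge-R$.

Pixels touching $S$ belong to the partition, so the differences across $S$ are unchanged. Differences inside $Q$ are multiplied by $1-\omega_Q$. For adjacent pixels $p\in Q$ and $p'\in Q'$,
$$\tilde h_{p'}-\tilde h_p=(1-\omega_Q)(h_{p'}-h_p)+\omega_Q(h_{Q'}-h_Q)+(\omega_Q-\omega_{Q'})(h_{p'}-h_{Q'}).$$
The trace inequality $\int_{\partial Q}|h-h_Q|\le Cv_Q$ now gives
$$-R\le\Gamma(\tilde h)-\Gamma(h)\le-(1-C/\Lambda)\sum_Q\omega_Qv_Q+C\sum_Q\omega_Q\ell_Q|h_Q|.$$
Take $\Lambda\ge2C$ and divide by $2^{\alpha j_1}$. By Cauchy–Schwarz and (4),
$$\sum_Q\ell_Q^\alpha v_Q\lesssim2^{-\alpha j_1}R+\sqrt M\Big(\sum_j\pi_j^2\Big)^{1/2}\lesssim\sqrt M. \tag{7}$$

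We split $\langle X,h\rangle=\sum\xi_\psi H_\psi$ into two parts. The $M$ Haar functions spanning the piecewise constant functions on the partition contribute at most $\sqrt M$ to the expected supremum. Every other $\psi$ lies $i\ge0$ levels below some $Q$, and we use
$$|\xi_\psi|\le2(i+1)+(|\xi_\psi|-2i-2)_+ .$$
By (5) and (7), the first terms contribute at most $\sum_i2(i+1)2^{-\alpha i}\cdot3\sum_Q\ell_Q^\alpha v_Q\lesssim\sqrt M$. The second terms have expected sum of squares at most $CM\sum_i4^ie^{-2(i+1)^2}\lesssim M$. Thus $D\lesssim M$, which proves the theorem.

*Proof of the corollary.* We have
$$T\le\sum_{j\le J}\min(4^j,6s)\lesssim s\log(2N^2/s)\lesssim(sN^{2\alpha})^{1/(1+\alpha)}.$$
Together with (6), this gives the upper bound.

For the lower bound, let $\beta_0$ indicate $M\asymp s$ nonadjacent interior pixels, with $4M\le s$, lying in distinct squares of level $J-1$. Then $h=P_{J-1}\beta_0-\beta_0$ satisfies $\Gamma(h)\le2M/N-4M/N$ and $\|h\|_X\lesssim\sqrt MN^{-1-\alpha}$. Hence $R\gtrsim\sqrt sN^\alpha$, and the theorem applies. ∎

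**Lemma 6.1.** *Suppose that $g_1,\dots,g_M\in V_J$ satisfy $\|g_i\|_X\gtrsim1$ and $\sum_i\Gamma(g_i)_+\lesssim R\sqrt M$. Suppose also that every subset of them has a sum of $X$-norm $O(\sqrt M)$. Then $D\gtrsim M$.*

*Proof.* Let $\tau=\sum_i\Gamma(g_i)_+/R$ and $h=\tau h_0+\sum_ig_i1\{\langle X,g_i\rangle>0\}$. Then $h\in\mathcal C$, $\|h\|_X\lesssim\sqrt M$, and $\mathbb E\langle X,h\rangle=\sum_i\|g_i\|_X/\sqrt{2\pi}\gtrsim M$. ∎

### 6.3 Proof of Theorem 3.1: the lower bounds

Write $d(x)=\operatorname{dist}(x,\mathcal A)$ and $d'(y)=\operatorname{dist}(y,\mathcal B)$.

*The order of $R$.* Choose a continuous $f:[0,1]\to[0,1]$ that is affine on level-$k$ intervals. Take $f=1$ where $d\le10\cdot2^{-k}$ and $f=0$ where $d\ge12\cdot2^{-k}$. By B2, for each $a\in\mathcal A$ there is a sign $\theta_a(y)$, constant on level-$k$ intervals, that agrees with the jumps on $x=a$. Put $z_1(x,y)=\theta_a(y)f(x)$, where $a$ is the point of $\mathcal A$ nearest to $x$. Define $z_2$ symmetrically. Then
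$$\Gamma(h)+\langle h,\operatorname{div}z\rangle=\nu(\Omega),\quad\text{where }\nu=\big(\mu_x-z_1\partial_xh+\mu_y-z_2\partial_yh\big)\big|_{S^c}\ge0. \tag{8}$$
Since $\operatorname{div}z$ is a bounded element of $V_k$, this gives $R\lesssim1$.

Conversely, take $h=-1\{\beta_0>t\}$ for a nontrivial level set. Then $\|h\|_X\le1$ and $-\Gamma(h)=\|h\|_{TV}\gtrsim1$. Hence $R\asymp1$.

We now apply Lemma 6.1 to three families.

*Edges, for $\alpha<1/2$.* If $g$ is supported in one row or column of pixels, then
$$\|P_jg\|^2\le2^{j-J}\|g\|^2. \tag{9}$$
By (4), such a $g$ has $\|g\|_X\asymp N^{-\alpha}\|g\|$. Along the higher side of an edge, choose $M\asymp N^{1/2-\alpha}$ disjoint segments $U_i$, one pixel wide and of length $\asymp1/M$. The two long sides of $U_i$ cancel in $\Gamma(-1_{U_i})$, so $\Gamma(-1_{U_i})\le2/N$. Lemma 6.1 applies to $g_i=-N^{1/2+\alpha}\sqrt M\,1_{U_i}$ and gives $D\gtrsim N^{1/2-\alpha}$.

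*Corners, for $1/2\le\alpha\le1$.* Changing the sign of $\beta_0$ if necessary, assume that the cell in B3 is above its neighbors. For $k\le p\le m\le J$, let $\delta_{m,p}$ be the uniform probability density on the $2^{-m}\times2^{-p}$ rectangle fitted into that corner. Then $\Gamma(-\delta_{m,p})=0$.

Consider the inner product $[g,g']=\sum_j4^{-\alpha j}\langle P_jg,P_jg'\rangle$, whose norm is equivalent to $\|\cdot\|_X$. In one dimension, the level-$j$ projection of a uniform density of width $2^{-m}$ has mass one and height at most $2^{\min(j,m)}$. Its support has length at most $3\cdot2^{-\min(j,m)}$. Therefore
$$0\le[\delta_{m,p},\delta_{m',p'}]\le\sum_{j=0}^J2^{-2\alpha j+\min(j,m,m')+\min(j,p,p')},$$
and the upper bound is attained up to a constant when $(m,p)=(m',p')$. Evaluating the sum gives the following bounds on the correlations.

- For $1/2<\alpha<1$, take $m=p$. The correlations are $O(2^{-(1-\alpha)|p-p'|})$.
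- For $\alpha=1$, take $m=p=2^r$. They are $O(2^{-|r-r'|/2})$.
- For $\alpha=1/2$, take $m=p+2^r$ with $p,2^r\le J/2$. They are $O\{(1+|p-p'|)2^{-|p-p'|/2-|r-r'|/2}\}$.

In each case the normalized functions $-\delta_{m,p}$ have a Gram matrix with bounded row sums. Lemma 6.1 gives $D\gtrsim J$, $D\gtrsim\log J$ and $D\gtrsim J\log J$, respectively.

*Binary digits, for $\alpha>1/2$.* By symmetry, assume that some $a\in\mathcal A$ needs $L$ digits. Let $\beta_-(y)$ and $\beta_+(y)$ be the profiles of $\beta_0$ to the left and right of $x=a$. Rescale $\beta_0$ so that $\Delta=\beta_+-\beta_-$ has unit $L^2$ norm.

For $k\le j<L$, the point $a$ splits a level-$j$ interval into nonempty left and right parts $I^-$ and $I^+$. Put
$$g_j(x,y)=2^{(\alpha-1/2)j}\Big(\frac{1_{I^-}(x)}{|I^-|}-\frac{1_{I^+}(x)}{|I^+|}\Big)\Delta(y).$$
In each row, the three jumps of $g_j$ cancel in $\Gamma(g_j)$. Let $\mathrm{tv}'$ denote the directional derivative of the one-dimensional total variation $\mathrm{tv}$. The vertical differences contribute $2^{(\alpha-1/2)j}$ times
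$$\mathrm{tv}'(\beta_-;\Delta)+\mathrm{tv}'(\beta_+;-\Delta)\le\{\mathrm{tv}(\beta_+)-\mathrm{tv}(\beta_-)\}+\{\mathrm{tv}(\beta_-)-\mathrm{tv}(\beta_+)\}=0,$$
where the inequality is convexity. Thus $\Gamma(g_j)\le0$.

We have $P_ig_j=0$ for $i\le j$, and $2^{-\alpha i}\|P_ig_j\|\le2\cdot2^{-(\alpha-1/2)(i-j)}$ for $i>j$. Young's convolution inequality gives the required bound on subset sums.

The bracketed factor in $g_j$ has integral at least $1/2$ in absolute value over one half of the level-$j$ interval. Also $\|P_{j+1}\Delta\|\gtrsim1$ by B1. Hence $\|g_j\|_X\gtrsim1$, and Lemma 6.1 gives $D\gtrsim\max(1,L-k)\gtrsim L$. ∎

### 6.4 Proof of Theorem 3.1: the upper bounds

The starting point is that descent directions are nearly monotone near a jump, as Guntuboyina et al. (2020) observed in one dimension. We also balance horizontal against vertical variation, as Zhang (2026) does in a different way for white noise.

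Replace $L$ by $\max(L,k)$. Throughout, $h\in\mathcal C$ and $\|h\|_X\le1$. The *cost* of a part of $\sum\xi_\psi H_\psi$ is its expected supremum over such $h$, so $\sqrt D$ is at most the sum of the costs.

The letter $\eta$, with any indices, denotes a nonnegative random variable that does not depend on $h$ and has sub-Gaussian norm $O(1)$. A combination of such variables with summable weights is again of this kind. The maximum of $M$ of them is at most $\eta\sqrt{\log2M}$.

**Step 1: decomposition.** For $m\ge k$, let $E_m$ be the interior of the union of the level-$m$ intervals at distance less than $2\cdot2^{-m}$ from $\mathcal A$. Then
$$\{d<2\cdot2^{-m}\}\subset E_m\subset\{d<3\cdot2^{-m}\}.$$
Set $E_{k-1}=[0,1]$. The $O(1)$ level-$m$ intervals making up $E_{m-1}\setminus E_m$ are the *Whitney intervals* of level $m$. Define $F_p$ and its Whitney intervals in the same way from $\mathcal B$. Put $\chi_m=(1-2^m\operatorname{dist}(\cdot,E_m^c))_+$.

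Levels below $k$ cost $O(1)$. By symmetry, it suffices to treat one fixed type of wavelet that oscillates in $x$. We index its coefficients by squares, writing $H_Q$ and $\xi_Q$. For $k\le m,p<J$, define
$$A_m=2^{-(\alpha+1/2)m}\int\chi_m(x)\,d\mu_x+2^{-m/2}\sum_{Q\subset \overline{E_m}\times[0,1],\ Q\text{ of level }m}|H_Q|,$$
$$B_p=2^{-\alpha p}\Big[\mu_x\big(E_p^c\times\{d'\le7\cdot2^{-p}\}\big)+\mu_y\big(\{d\le7\cdot2^{-p}\}\times F_p^c\big)\Big].$$
By Lemma 6.2(b) below and Cauchy–Schwarz, any expression of the form
$$\eta+\sum_m\eta_mA_m+\sum_p\eta_p'B_p \tag{10}$$
has cost $O(\sqrt J)$. For $\alpha\ge1$, split the sums at $L$. The cost is then at most a constant times
$$\sqrt L+\mathbb E\max_{L\le p<J}2^{-(\alpha-1)(p-L)}\eta_p'.$$
This is $O(\sqrt{L+\log J})$ if $\alpha=1$, and $O(\sqrt L)$ if $\alpha>1$. Thus (10) is acceptable in every regime.

Let $I$ and $I'$ denote Whitney intervals in $x$ and $y$, of levels $m$ and $p$. Ignoring boundaries, every square of level $j\ge k$ belongs to exactly one of four classes.

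1. It lies in $E_k^c\times[0,1]$, or in $I\times F_m$ with $k<m\le j$.
2. It lies in $W=I\times I'$, with $k<m\le j$ and $p\le m$.
3. It lies in $E_j\times I'$, with $p\le j$.
4. It lies in $E_j\times F_j$.

The set $I\times F_m$ contains $O(4^{j-m})$ squares of level $j$. By (5), their coefficients have $\ell_1$ norm at most $2^{-\alpha(j-m)}B_m$. Summing over $j$ gives a contribution of at most $\eta_mB_m$. The set $E_k^c\times[0,1]$ has $\mu_x$-measure $O(1)$ and similarly contributes $\eta$. So class 1 is bounded by (10).

**Step 2: a transform along columns.** The level-$j$ coefficients in $W=I\times I'$ form an array with $u=2^{j-m}$ columns and $v=2^{j-p}$ rows. For vertically adjacent squares, translating $h$ by $2^{-j}$ gives
$$|H_Q-H_{Q'}|\le2^{-\alpha j}\mu_y\big((Q\cup Q')^\circ\big).$$
Apply the orthonormal one-dimensional Haar transform to each column of $H$ and of $\xi$. Group the basis vectors by support length $t=2,4,\dots,v$, and assign $t=2v$ to the constant vectors. Group $t$ has at most $2uv/t$ coefficients. By the last display and (5), the transformed coefficients of $H$ in this group have $\ell_1$ norm at most
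$$C2^{-\alpha j}\min\{t^{1/2}\mu_y(W),\ t^{-1/2}\mu_x(W)\}. \tag{11}$$
For $t=2v$, only the second entry of the minimum is available, and only that entry will be used.

**Step 3: classes 2 and 3 for $\alpha<1/2$.** Lemma 6.2 gives
$$2^{-\alpha j}\mu_y(W)\lesssim v^{-\alpha},\qquad2^{-\alpha j}\mu_x(W)\lesssim u^{-\alpha}(v/u)^{1/2}.$$
The columns of class 3 can be included as arrays with $u=1$. For them the first estimate is unchanged, and $\sum|H_Q|\le\sqrt v$ replaces the second. Thus group $t$ has $\ell_1$ norm $O(\rho_t)$, where
$$\rho_t=\rho\min(t/t_0,t_0/t)^{1/2},\qquad t_0=(v/u)^{1/2+\alpha}\le v,\qquad\rho^2=u^{-1/2-\alpha}v^{1/2-\alpha}.$$

For a standard Gaussian $\xi\in\mathbb R^M$, thresholding at $\{2\log(2+M/r^2)\}^{1/2}$ gives
$$\mathbb E\sup\{\xi^Tx:\|x\|_1\le r,\ \|x\|_2\le1\}\lesssim r\sqrt{\log(2+M/r^2)} .$$
Here $2uv/(t\rho_t^2)\le2u^3\max(t/t_0,t_0/t)^2$. Summing over $t$ shows that one array costs $O(\rho\sqrt{\log2u})$.

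There are $O(1)$ arrays for each $j$ and each dyadic pair $u\le v\le2^j$. The sum over $u$ converges, and the sums over $v$ and $j$ are geometric. The total cost is $O(N^{(1/2-\alpha)/2})$, as required.

**Step 4: class 2 for $\alpha\ge1/2$.** Now put $t_0=v/u=2^{m-p}$. Use the first entry of (11) for $t\le t_0$ and the second for $t>t_0$. Bound each group by its $\ell_1$ norm times the largest of its at most $2u^2t_0/t$ Gaussian variables. The weights $u^{-\alpha}\min(t/t_0,t_0/t)^{1/2}$ remain summable against the resulting logarithms. Therefore all levels in $W$ together contribute at most
$$\eta_W2^{-\alpha m}\big\{2^{(m-p)/2}\mu_y(W)+2^{-(m-p)/2}\mu_x(W)\big\}.$$
Let $3I$ be the union of $I$ and its two neighbors of the same level. By Lemma 6.2(c), the last display is at most
$$\eta_W\big\{2^{-\alpha m}+2^{-p/2}A_m+2^{-(\alpha-1/2)(m-p)}2^{-\alpha p}\mu_y(3I\times F_p^c)\big\}.$$
For fixed $p$, the intervals $3I$ have bounded overlap and lie in $\{d\le7\cdot2^{-p}\}$. Their last terms therefore sum to at most
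$$CB_p\max_W2^{-(\alpha-1/2)(m-p)}\eta_W.$$
If $\alpha>1/2$, class 2 is thus bounded by (10). If $\alpha=1/2$, it is bounded by $\sqrt{\log J}$ times (10), and costs $O(\sqrt{J\log J})$.

**Step 5: class 3 for $\alpha\ge1/2$.** Fix $I'$, and let $X'$ be the part of $X$ formed by its class-3 squares. Choose a level-$k$ interval $I^*$ in the component of $F_p^c$ containing $I'$. Let $\bar h(x)$ be the mean of $h(x,\cdot)$ over $I^*$.

In a level-$j$ column, the normalized coefficients of $\bar h$ are all equal. Their common value is zero for the diagonal wavelet type. For the other type, it is the mean of $H_Q$ over the $2^{j-k}$ rows in $I^*$, which is $O(2^{-j/2}A_j)$. The column has $2^{j-p}$ Gaussian variables over $I'$, so
$$\langle X',\bar h\rangle\le2^{-p/2}\sum_j\eta_{j,p}A_j .$$
The sum over $I'$ has the form (10).

For the remainder, put $\Theta(x,y)=\int_0^yX'(x,y')\,dy'$. Integration by parts in $y$ gives
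$$\langle X',h-\bar h\rangle\le2\int_{[0,1]\times F_p^c}\sup_{y'}|\Theta(x,y')|\,d\mu_y. \tag{12}$$
The level-$j$ part $\Theta_j$ vanishes for $x\notin E_j$ and takes only $O(1)$ different forms as $x$ varies. By Bessel's inequality,
$$\operatorname{Var}\{\Theta_j(x,y)-\Theta_j(x,y')\}\le2^{(1-2\alpha)j}|y-y'|.$$
Dudley's inequality yields $\sup|\Theta_j|\le\eta_{j,p}2^{(1/2-\alpha)j-p/2}$. If $\alpha>1/2$, we sum over $j\ge p$ and bound (12) by $\eta_pB_p$. This again has the form (10).

Now let $\alpha=1/2$. Let $\Theta^{(r)}$ be the sum of the $\Theta_j$ with $2^r\le j-p+1<2^{r+1}$. We claim that
$$\sup|\Theta^{(r)}|\le\eta_{p,r}2^{(r-p)/2}. \tag{13}$$
Given $\epsilon\in(0,1)$, mark the first level of this block and every $\lceil\epsilon^22^r\rceil$-th level after it. Classify $x$ by the last marked $j$ with $x\in E_j$, and by the level-$(j+1)$ interval containing $x$. There are $O(\epsilon^{-2})$ classes. Two points in one class have identical terms up to level $j$, and each has at most $\epsilon^22^r$ further nonzero terms.

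Also divide $I'$ into $\lceil\epsilon^{-2}\rceil$ equal parts. We obtain $O(\epsilon^{-4})$ sets, each of diameter $O(\epsilon2^{(r-p)/2})$ in the canonical metric of $\Theta^{(r)}$. Dudley's inequality proves (13).

Put $B_{p,j}=2^{-p/2}\mu_y(E_j\times F_p^c)$, which is nonincreasing in $j$. By (13), the sum of (12) over $I'$ is at most
$$\sum_{p,r}\eta_{p,r}2^{r/2}B_{p,\,p+2^r-1}. \tag{14}$$
Apply Lemma 6.2(a) with the axes exchanged, using the level-$p$ cutoff in $y$ and the set $E_j$. It gives
$$B_{p,j}\le C2^{-p/2}+C\pi_{j,p},\qquad\pi_{j,p}=2^{-j/2}\big\|1\{2^{-p}\le d'\le3\cdot2^{-p}\}\,P_jh\big\|.$$
By (4), $\sum_{j,p}\pi_{j,p}^2\lesssim1$. For any nonincreasing nonnegative sequence,
$$\sum_{r\ge0}2^rx_{2^r}^2\le2\sum_{i\ge1}x_i^2. \tag{15}$$
Apply (15) for each $p$ to $(B_{p,j}-C2^{-p/2})_+$, and use Cauchy–Schwarz over the $O(J\log J)$ pairs $(p,r)$. The cost of (14) is at most
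$$C\sqrt{J\log J}+C\sum_{p,r}2^{(r-p)/2}\lesssim\sqrt{J\log J}.$$

**Step 6: class 4.** There are $O(1)$ such squares per level. They cost $O(\sqrt J)$ in total, which suffices for $\alpha<1$. For $\alpha\ge1$, the levels below $L$ cost $O(\sqrt L)$.

For $j\ge L$, put $Z_j=\int_{E_j\times F_j}d(x)\,d\mu_x$, which is nonincreasing in $j$. The jump lines now belong to the level-$j$ grid, so $|\kappa_\psi|\le d$ in (5). With Lemma 6.2(a), this gives
$$|H_Q|\le2^{(1-\alpha)j}Z_j,\qquad Z_j\lesssim2^{-j}(1+\|P_jh\|).$$
If $\alpha>1$, the bound $Z_j\le Z_L$ gives $|H_Q|\lesssim2^{-(\alpha-1)(j-L)}$. These levels then cost $O(1)$.

If $\alpha=1$, then $\sum_jZ_j^2\lesssim1$. Around each point of $\mathcal A\times\mathcal B$, the squares form sixteen chains $(Q_j)_{j\ge L}$ of homothetic copies. Along a chain, the kernel in (5) vanishes at points where $\max(d,d')>2^{1-j}$. It does not depend on $j$ at points where $\max(d,d')<2^{-j-1}$. At each point it therefore changes only $O(1)$ times, and
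$$|H_{Q_j}|+\sum_{i\ge j}|H_{Q_{i+1}}-H_{Q_i}|\lesssim Z_j.$$
Use summation by parts and the maximal inequality for Gaussian partial sums on each block $2^r\le j-L+1<2^{r+1}$. The chain contributes at most $\sum_r\eta_r2^{r/2}Z_{L+2^r-1}$. By (15), its cost is $O(\sqrt{\log J})$.

Adding the four classes proves the upper bounds. ∎

**Lemma 6.2.** *Let $h\in\mathcal C$ with $\|h\|_X\le1$. The following statements also hold with the axes exchanged.*

*(a) Let $k\le j\le J$, and let $F$ be a union of level-$j$ intervals. Let $\varphi:[0,1]\to[0,1]$ be continuous and affine on level-$j$ intervals, with $\varphi=0$ on $\mathcal A$ and $\varphi=1$ where $d\ge10\cdot2^{-k}$. Then*
$$\int\varphi(x)1_F(y)\,d\mu_x\lesssim1+\int_\Omega(1+|\varphi'(x)|)1_F(y)|P_jh|.$$
*For $\varphi=\chi_j$, and for $\varphi=\min(1,2^jd)$ with $j\ge L$, the right side is $O(1+2^{j/2}|F|^{1/2}\|P_jh\|)$.*

*(b) We have*
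$$\sum_m(A_m^2+B_m^2)\lesssim1,\qquad A_m\lesssim2^{-(\alpha-1/2)(m-L)}\ \ (m\ge L),\qquad\sum_{p\ge L}2^{(\alpha-1)(p-L)}B_p\lesssim1 .$$

*(c) For $W=I\times I'$ in class 2,*
$$\mu_x(W)\lesssim1+2^{(\alpha+1/2)m-p}A_m+2^{m-p}\mu_y(3I\times F_p^c).$$

*Proof.* (a) By (8), $\nu(\Omega)\lesssim1$. Since $\varphi$ vanishes on $\mathcal A$,
$$\int\varphi1_F\,d\mu_x\le\nu(\Omega)-\int_\Omega h\,1_F\,\partial_x(\varphi z_1).$$
At each point either $\varphi=1$ or $f=1$, so $\varphi f=\varphi+f-1$. Thus $1_F\partial_x(\varphi z_1)$ belongs to $V_j$ and is bounded by $|\varphi'|+|f'|$. We may therefore replace $h$ by $P_jh$. The last assertion follows from Cauchy–Schwarz, because $\|\varphi'\|\lesssim2^{j/2}$ in both cases.

(b) Part (a) and Cauchy–Schwarz give $A_m\lesssim2^{-m/2}+\pi_m+\pi_{m+1}$ and $B_p\lesssim2^{-\alpha p}+\pi_p$. The first claim follows from (4).

For $m\ge L$, the function $\chi_m$ and the level-$m$ kernels $2^m|\kappa_\psi|$ are at most $2^{m-L}\min(1,2^Ld)$. By (a), $\int\min(1,2^Ld)\,d\mu_x\lesssim2^{(\alpha+1/2)L}$. This proves the second claim.

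Finally,
$$\sum_{p\ge L}2^{-p}1_{E_p^c}\le2^{1-L}\min(1,2^Ld).$$
Apply (a) at level $L$, with $F$ covering $\{d'\le7\cdot2^{-L}\}$ and $|F|\lesssim2^{-L}$. The $\mu_x$ part of the third sum is $O\{2^{-\alpha L}(1+\|P_Lh\|)\}=O(1)$. The $\mu_y$ part is symmetric.

(c) Let $\varphi_I=(1-2^m\operatorname{dist}(\cdot,I))_+\le\chi_m$ and $G(y)=\int\varphi_I'(x)h(x,y)\,dx$. On $3I$ we have $f=1$ and $d>0$. The definition of $\nu$ therefore gives
$$\mu_x(W)\le\nu(\Omega)+\int_{I'}|G|.$$
With $I^*$ as in Step 5, every $y\in I'$ satisfies
$$|G(y)|\le2^k\int_{I^*}|G|+2^m\mu_y(3I\times F_p^c).$$
Since $\int|G|\le\int\chi_m\,d\mu_x\le2^{(\alpha+1/2)m}A_m$, integration over $I'$ finishes the proof. ∎

### 6.5 Proofs of Theorem 4.1 and Proposition 4.1

Put $\ell=m_N/N$. The jump set lies within $O(1/N)$ of the convex curve $\partial K$, so $T\lesssim N$. By Theorem 2.1, three estimates suffice:

- $R\lesssim\ell^{-\alpha}$;
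- $R\gtrsim\ell^{-\alpha}$ when $\alpha>1$ and $\ell\le1/24$;
- $D\gtrsim N$.

Outside the range of the second estimate, $\ell^{-2\alpha/(1+\alpha)}\lesssim N$.

*Upper bound on $R$.* Let $y_\pm$ be the heights of the centers of the extreme nonempty rows, and put $\rho(y)=\ell+\operatorname{dist}(y,\{y_-,y_+\})$. Fix a small $\epsilon>0$. Partition $[0,1]$ into the maximal dyadic intervals $I'$ that have length $1/N$ or satisfy $|I'|\le\epsilon\min_{I'}\rho$. All their lengths are $\gtrsim\ell$, and each length occurs $O(1)$ times.

Join the chords of $K$ at heights $y_\pm$ to a fixed interior horizontal chord. The two resulting trapezoids lie in $K$. Their sides have bounded $|dx/dy|$, and their width at height $y$ is at least $c\rho(y)-1/N$. For small $\epsilon$, each $I'$ therefore admits a dyadic interval $I$ of the same length that is contained in every nonempty row over $I'$. If $I'$ is a single row, any of its pixels will do. If all rows over $I'$ are empty, take $I$ near the middle of $[0,1]$.

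Fix dyadic left and right margins of $\Omega$ disjoint from $K$. For $x\in I$ and $x_\pm$ in the margins, a row over $I'$ contributes at least
$$N^{-1}\{2h(x,y)-h(x_-,y)-h(x_+,y)\}$$
to $\Gamma(h)$. Average over $x$ and $x_\pm$, and sum over the rows. If $\|h\|_X\le1$, then (4) shows that the horizontal part of $-\Gamma(h)$ is at most
$$C+2\sum_{I'}|I'|\,|h_{I\times I'}|\lesssim\sum_{I'}|I'|^{-\alpha}\lesssim\ell^{-\alpha}.$$
The vertical part is symmetric.

*Lower bound on $R$.* Chord length is concave, so some extreme row or column $U$ has length at most $3\ell$. Removing it shortens the perimeter by at least two pixel sides, so $\Gamma(-1_U)\le-2/N$.

Choose $j$ with $12\ell\le2^{-j}<24\ell$. Then $\|P_j1_U\|_{TV}\le4\cdot2^j|U|\le1/N$, so $h=P_j1_U-1_U$ has $\Gamma(h)\le-1/N$. By (9),
$$\|h\|_X^2\lesssim\sum_{i>j}4^{-\alpha i}2^{i-J}|U|\lesssim\ell^{2\alpha}/N^2 .$$
Hence $R\gtrsim\ell^{-\alpha}$.

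*Lower bound on $D$.* Since $K$ is not an axis-parallel rectangle, $\partial K$ has a point with a unique, oblique tangent. By convexity, the slopes on a nearby arc are bounded away from zero and infinity. The digital boundary there is a monotone staircase with $\gtrsim N$ steps of bounded size.

Each step has an inside pixel $p$ with two outside neighbors, and a nearby outside pixel $p'$ with two inside neighbors. Thus $\Gamma(1_{p'}-1_p)\le0$.

The grid of level $J-r$ has $O(N2^{-r})$ lines, and each line separates $O(1)$ such pairs. For a large constant $r$, we can therefore choose $\gtrsim N$ pairs, each contained in its own square of level $J-r$. The functions $N^{1+\alpha}(1_{p'}-1_p)$ have mean zero on these squares. They are consequently $X$-orthogonal, with $X$-norms of order one. Lemma 6.1 gives $D\gtrsim N$. This proves Theorem 4.1.

*Proof of Proposition 4.1.* Take $h=-\beta_0\,1\{1/2\le x<1/2+2/N\}$. Its horizontal differences cancel in $\Gamma$, and its vertical differences give $\Gamma(h)=-4/N$. Since $P_{J-1}h=0$, we have $\|h\|_X\asymp N^{-\alpha-1/2}$. Hence $R\gtrsim N^{\alpha-1/2}$.

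Conversely, let $f$ be the tent function with $f(0)=f(1)=0$ and $f(a)=1$, and put
$$z=\big(f(x)\operatorname{sgn}(y-a),\ f(y)\operatorname{sgn}(x-a)\big).$$
As in (8), $-\Gamma(h)\le\langle h,\operatorname{div}z\rangle$ for all $h$. The function $\operatorname{div}z$ is bounded and constant on the four cells. At level $j$ it has $O(2^j)$ nonzero Haar coefficients, each of size $O(2^{-j})$. For $\alpha>1/2$, this gives
$$R^2\lesssim\sum_{j<J}2^{(2\alpha-1)j}\lesssim N^{2\alpha-1}.$$
Finally, $T\lesssim N$, and $N\le N^{(2\alpha-1)/(1+\alpha)}$ for $\alpha\ge2$. Theorem 2.1 gives both assertions. ∎
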